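\documentclass{amsart}

\usepackage{times,url}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}

\theoremstyle{definition}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\K}{\mathcal K}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Un}{\,\mathtt U\,}
\newcommand{\Si}{\,\mathtt S\,}

\title[Strong completeness over Dedekind complete time flows]{Which Dedekind Complete Time Flows Have a Strongly Complete Temporal Logic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the propositional logic of until and since over a class of Dedekind complete time flows has a strongly complete Hilbert-style calculus with infinitary rules. A calculus with countably many rule instances exists iff one with an analytic set of instances exists, iff the class consists, up to isomorphism, of all linear orders that omit some countable family of first-order partial types. A single Dedekind complete flow has such a calculus iff it is a countable atomic model of its first-order theory. In particular, a nonzero ordinal has one iff it is smaller than $\omega^\omega\cdot 2$. Over the real line, consequence from infinite theories is $\boldsymbol\Pi^1_2$-complete, so even a $\boldsymbol\Sigma^1_2$ set of rules cannot be strongly complete.

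\textbf{Keywords}: Temporal logic, Strong completeness, Infinitary rules, Ordinals, Omitting types
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MODP}, B. Marinkovi\'c, Z. Ognjanovi\'c, D. Doder and A. Perovi\'c introduced a temporal logic over $\omega^2$ as a model of zero-time transitions. That logic is not compact, so finite proofs cannot yield all consequences of an infinite theory. Their remedy is a calculus with countably many infinitary rule instances, and they propose to continue with the flows $\omega^n$.

This raises the question of how far the method goes: for which time flows can infinitary rules restore strong completeness? We answer it for all classes of Dedekind complete flows, which include the ordinals, the integers and the reals. We use until and since, with countably many variables. By Kamp's theorem this language defines every first-order definable connective over these flows, and in particular the connectives of \cite{MODP}.

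Some restriction on calculi is needed, since otherwise one could adopt every valid inference as a rule. For the negative results we ask only that the set of rule instances be analytic. This allows every countable set of instances, computable or not, and also schemata with infinitely many independent formula parameters. The main results are the following.

\begin{itemize}
\item \emph{Classes of flows} (Theorem \ref{main}). An isomorphism-closed class of Dedekind complete flows has a strongly complete analytic calculus iff it has a countable one, iff it is the class of all linear orders omitting some countable family of partial types in the signature $\{<\}$.

\item \emph{Single flows} (Corollary \ref{single}). A Dedekind complete flow has such a calculus iff it is countable and atomic.

\item \emph{Ordinals} (Corollary \ref{ordinals}). A nonzero ordinal $\alpha$ has such a calculus iff $\alpha<\omega^\omega\cdot2$.

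\item \emph{Real time} (Theorems \ref{uncountable} and \ref{reals}). Consequence over $\mathbb R$, and over the class of well-orders, is $\boldsymbol\Pi^1_2$-complete, and no $\boldsymbol\Sigma^1_2$ calculus captures it.
\end{itemize}

The boundary cannot be seen from the valid formulas. The flows $\omega^\omega$ and $\omega^\omega\cdot2$ have the same monadic second-order theory \cite{BS}, yet they lie on opposite sides of it.

The construction of calculi is a short application of the omitting types theorem. The work is in the converse. We first show that an analytic calculus forces the space of satisfiable complete theories to be Polish. We then suppose that a flow in the class has a proper elementary substructure, and mark a well-ordered subset of it. Further transfinite pieces can be inserted into this subset without changing any given finite part of its theory. In a Polish space the insertions can be carried to a limit, and the limit describes a well-ordered set with an infinite descending sequence. So no flow in the class has a proper elementary substructure, and the classification follows from that.

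\subsection{Related work}

Infinitary tense calculi go back at least to Sundholm \cite{Sun}. General Lindenbaum and model existence theorems for countably many infinitary rules are given in \cite{Gol,Seg,BCL}; see \cite{KMP} for the role of countability in probabilistic logics. These works derive completeness from a given set of rules, whereas we ask whether a suitable set exists.

For valid formulas the picture is quite different from ours. Until and since have finite axiomatizations over the well-orders \cite{Ven} and over $\mathbb R$ \cite{GH,Rey}. Satisfiability of a formula over any countable ordinal is in PSPACE \cite{DR}; logics with jumps over $\omega^n$ were studied earlier in \cite{DN}. Goldblatt \cite{Gol2} obtains strong completeness over $\mathbb R$ for a first-order tense logic by passing to a semantics of admissible models. We keep the standard semantics.

Our use of ordered sums and Ramsey's theorem follows the classical method of \cite{LL,Rub,Ros}. The reduction in Theorem \ref{polish} is suggested by Saint Raymond's theorem \cite{SR} that the Effros Borel space of a separable metrizable space is standard iff the space is the union of a Polish space and a $\sigma$-compact one.

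\section{Syntax and semantics}

Let $Var=\{p_n\mid n\in\omega\}$. The set $For$ of formulas is generated from $Var$ by $\lnot$, $\land$, $\mathtt U$ and $\mathtt S$. A \emph{theory} is a subset of $For$, which we regard as a point of the Cantor space $2^{For}$. A \emph{flow} is a nonempty linear order. It is \emph{complete} if every nonempty subset with an upper bound has a supremum. A \emph{model} on a flow $L$ is a function $\xi:L\times Var\to\{0,1\}$.

\begin{definition}
The relation $\xi\models_t\phi$ has the usual clauses for variables and Boolean connectives, and
\begin{enumerate}
\item $\xi\models_t\phi\Un\psi$ iff there is $s>t$ such that $\xi\models_s\psi$ and $\xi\models_r\phi$ whenever $t<r<s$;
\item $\xi\models_t\phi\Si\psi$ iff there is $s<t$ such that $\xi\models_s\psi$ and $\xi\models_r\phi$ whenever $s<r<t$.\hfill$\square$
\end{enumerate}
\end{definition}

Put $[1]\phi=\bot\Un\phi$, $[-1]\phi=\bot\Si\phi$ and $\lambda=\lnot[-1]\top$. On $\omega^2$, the jump $[\omega]\phi$ and the local until $\phi\,\mathtt u\,\psi$ of \cite{MODP} are expressed by
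$$
\lnot\lambda\Un(\lambda\land\phi)\qquad\text{and}\qquad
\psi\lor\bigl(\phi\land((\phi\land\lnot\lambda)\Un(\psi\land\lnot\lambda))\bigr).
$$

Throughout, $\K$ is a nonempty class of complete flows that is closed under isomorphism. A single flow is identified with its isomorphism class. We write $T\models_\K\phi$ if $\xi\models_t T$ implies $\xi\models_t\phi$, for every model $\xi$ on a member of $\K$ and every instant $t$.

\begin{definition}
A \emph{rule} is a pair $\langle\Delta,\phi\rangle\in2^{For}\times For$, with premises $\Delta$ and conclusion $\phi$. A \emph{calculus} is a set $\mathcal R$ of rules. We write $T\vdash\phi$ if $\phi$ occurs in a countable well-ordered sequence of formulas, each of which belongs to $T$ or is the conclusion of a rule of $\mathcal R$ whose premises occur earlier. The calculus is \emph{strongly complete} for $\K$ if $\vdash$ and $\models_\K$ coincide. It is \emph{countable}, \emph{analytic} or $\boldsymbol\Sigma^1_2$ if it is so as a subset of $2^{For}\times For$.\hfill$\square$
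\end{definition}

Each instance of a schema counts as a separate rule, and axioms are rules without premises. A rule that applies only to theorems, such as necessitation in \cite{MODP}, is accommodated by taking all theorems as axioms.

A model is also a first-order structure, with $<$ and a unary predicate for each variable. Every $\phi\in For$ has a first-order translation $\phi^*(x)$. We use the following converse; see \cite{Rab} for a proof.

\begin{theorem}[Kamp \cite{Kam}]
For every first-order formula $\sigma(x)$ in this signature there is $\sigma^\#\in For$ that is equivalent to $\sigma$ in all models on complete flows.
\end{theorem}

The \emph{state} of $\xi$ at $t$ is the theory $\{\phi\mid\xi\models_t\phi\}$. Let $\St(\K)\subseteq2^{For}$ be the space of all states of models on members of $\K$. By Kamp's theorem a state decides every first-order property of the model and the instant, and these properties define a base of clopen sets of $\St(\K)$.

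We say that $x$ is a \emph{left limit} of a set $Z$ if $x$ is not the least point and $Z$ meets $(y,x)$ for every $y<x$. Right limits are defined symmetrically.

\begin{lemma}\label{express}
On complete flows, the properties ``$Z$ is well-ordered'' and ``$[x,y]$ is finite'' are first-order.
\end{lemma}

\begin{proof}
A set is well-ordered iff it is bounded below and has no right limit, because the infimum of a bounded descending sequence is a right limit. An interval is finite iff both it and its reverse are well-ordered.
\end{proof}

\begin{definition}
A \emph{partial type} is a set $\Sigma(\bar y)$ of first-order formulas in the signature $\{<\}$, with free variables among a fixed nonempty finite tuple $\bar y$. A flow \emph{omits} $\Sigma$ if none of its tuples satisfies all of $\Sigma$. An \emph{omitting types class} is the class of all flows that omit every member of some countable family of partial types.\hfill$\square$
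\end{definition}

A sentence $\sigma$ can be imposed on such a class by omitting $\{\lnot\sigma\}$.

\section{Complete axiomatization}

\subsection{Axioms and inference rules}

Given partial types $\Sigma_i(\bar y_i)$, $i\in\omega$, consider the following countable calculus.

\begin{itemize}
\item[A1] All formulas valid over every complete flow.
\item[R1] From $\phi$ and $\phi\to\psi$ infer $\psi$.
\item[R2] For each $i$ and each first-order formula $\psi(x,\bar y_i)$, from the premises
$$
\{(\forall\bar y_i\,(\psi\to\sigma))^\#\mid\sigma\in\Sigma_i\}
$$
infer $(\forall\bar y_i\,\lnot\psi)^\#$.
\end{itemize}

\subsection{Completeness theorem}

Recall that a first-order theory $U$ \emph{locally omits} $\Sigma(\bar y)$ if $U$ refutes every formula $\psi(\bar y)$ that implies all members of $\Sigma$ modulo $U$. The omitting types theorem states that a consistent theory in a countable language which locally omits each of countably many sets has a countable model omitting all of them \cite[Section 2.2]{CK}.

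\begin{theorem}\label{complete}
Suppose that every member of $\K$ omits all $\Sigma_i$, and that every countable flow omitting all $\Sigma_i$ belongs to $\K$. Then A1, R1 and R2 form a strongly complete calculus for $\K$.
\end{theorem}

\begin{proof}
The first assumption gives soundness. Suppose that $T\not\vdash\phi$. Take a new constant $c$ and let
$$
U=\{\chi(c)\mid T\vdash(\lnot\phi^*(x)\to\chi(x))^\#\}.
$$
By A1 and R1, the set $U$ is closed under first-order consequence. It contains the axioms of linear order, the sentence $\lnot\phi^*(c)$, and $\theta^*(c)$ for every $\theta\in T$. It is consistent, since $(\lnot\phi^*\to\bot)^\#\to\phi$ is an axiom.

Suppose that $\forall\bar y_i(\psi(c,\bar y_i)\to\sigma)\in U$ for all $\sigma\in\Sigma_i$. Applying R2 to $\lnot\phi^*\land\psi$, we get $\forall\bar y_i\lnot\psi(c,\bar y_i)\in U$. Hence $U$ locally omits each $\Sigma_i$, and it has a countable model omitting all of them. The flow of that model belongs to $\K$, and at the instant $c$ the theory $T$ holds while $\phi$ fails.
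\end{proof}

One may enlarge A1 to the set of formulas valid over $\K$. For a countable ordinal this set is in PSPACE \cite{DR}.

\section{Limits of axiomatization}

\subsection{Uncountable flows}

\begin{theorem}\label{uncountable}
Suppose that $\K$ contains an uncountable flow, or all nonzero countable ordinals. Then the set of theories satisfiable over $\K$ is $\boldsymbol\Sigma^1_2$-hard, and no $\boldsymbol\Sigma^1_2$ calculus is strongly complete for $\K$.
\end{theorem}

\begin{proof}
By Hausdorff's theorem, an uncountable linear order contains a copy of $\mathbb Q$, of $\omega_1$, or of the reverse of $\omega_1$ \cite[Chapter 5]{Ros}. Reversing time if necessary, we may assume that every countable ordinal embeds in a member of $\K$.

Let $A\subseteq2^\omega$ be $\boldsymbol\Sigma^1_2$. The set of well-orders of $\omega$ is complete coanalytic \cite[Section 27]{Kec}. So there are linear orders $<_{u,v}$ of $\omega$, depending continuously on $u,v\in2^\omega$, such that $u\in A$ iff $<_{u,v}$ is a well-order for some $v$. Choose distinct variables $z,q_0,q_1,\dots,b_0,b_1,\dots$. Let $T_u$ consist of formulas with the following meanings.
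\begin{enumerate}
\item The set where $z$ holds is well-ordered (Lemma \ref{express}).
\item The variable $q_i$ holds at exactly one point, and $z$ holds there ($i\in\omega$).
\item If the present truth values of $b_0,\dots,b_{k-1}$ form the string $s$, then the $q_i$-point precedes the $q_j$-point. We include this formula for those $i,j,k$ and $s\in2^k$ such that $i<_{u',v}j$ for all $u'$ extending $u{\restriction}k$ and all $v$ extending $s$.
\end{enumerate}
The map $u\mapsto T_u$ is continuous. If $T_u$ holds at an instant and $v$ lists the values of the $b_k$ there, then the $q_i$-points embed $<_{u,v}$ in a well-ordered set. Conversely, if $<_{u,v}$ is a well-order, an embedding of it in a member of $\K$ gives a model of $T_u$. Thus $T_u$ is satisfiable iff $u\in A$.

Now $T\vdash\bot$ iff there are a set $D\ni\bot$ of formulas and a well-ordering of $D$ such that each member of $D\setminus T$ is the conclusion of a rule whose premises precede it. For a $\boldsymbol\Sigma^1_2$ calculus this is a $\boldsymbol\Sigma^1_2$ condition on $T$. Strong completeness would therefore make the complement of every $\boldsymbol\Sigma^1_2$ set $\boldsymbol\Sigma^1_2$, which is false.
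\end{proof}

\subsection{The space of states}

We use three classical facts \cite[Theorems 3.11, 8.19 and 21.18]{Kec}.
\begin{itemize}
\item A subspace of a Polish space is Polish iff it is $G_\delta$.
\item (Sierpi\'nski) A separable metrizable image of a Polish space under a continuous open surjection is Polish.
\item (Hurewicz) If a coanalytic subset $P$ of a Polish space is not $G_\delta$, there is a Cantor set $C$ such that $C\cap P$ is countable and dense in $C$.
\end{itemize}

\begin{theorem}\label{polish}
If $\K$ has a strongly complete analytic calculus, then all members of $\K$ are countable and $\St(\K)$ is Polish.
\end{theorem}

\begin{proof}
Countability follows from Theorem \ref{uncountable}. Let $\mathrm{Cl}$ be the set of theories closed under $\models_\K$. These are exactly the theories closed under the rules, so $\mathrm{Cl}$ is coanalytic. The states are the members of $\mathrm{Cl}$ that contain exactly one of $\phi$ and $\lnot\phi$ for every $\phi$. Hence $\St(\K)$ is coanalytic as well.

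\emph{Step 1: reduction to a set $P$.} Call a point a \emph{start} if it has an $n$-th successor for every $n$. This is first-order by Lemma \ref{express}. A countable complete flow contains no copy of $\mathbb Q$, since the cuts of such a copy would have uncountably many suprema. If an infinite flow has no start, and its reverse has none either, then all classes of the relation ``at finite distance'' are finite. No two of these classes are adjacent, so the flow contains a copy of $\mathbb Q$.

Thus $\St(\K)=S_0\cup S_+\cup S_-$, where the three sets come from finite flows, flows with a start, and flows whose reverse has a start. The space $S_0$ is a topological sum of compact metrizable spaces, one for each size, so it is Polish. A finite union of $G_\delta$ sets is $G_\delta$. By symmetry it suffices to treat $S_+$.

Split $Var$ into an infinite set $V$, a variable $c$, and variables $q_n$, $n\in\omega$. Consider the states in which $c$ holds at exactly one point of the flow, and that point is a start. Let $P$ be the set of their restrictions to formulas over $V\cup\{c\}$. Forgetting $c$ maps $P$ continuously onto a homeomorphic copy of $S_+$. This map is open, because the image of a basic set is defined by quantifying existentially over the $c$-point. By Sierpi\'nski's theorem it suffices to prove that $P$ is Polish.

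\emph{Step 2: adding a parameter from $\mathcal N$.} Let $\mathcal N$ be the Baire space of sequences of natural numbers. For $y\in\mathcal N$, let $\phi^y$ result from $\phi$ by substituting $[-1]^{y(n)}c$ for each $q_n$. For $\Gamma$ in the closure $\overline P$, put
$$
\Phi(\Gamma,y)=\{\phi\mid\phi^y\in\Gamma\}.
$$
The map $\Phi$ is continuous and sends $P\times\mathcal N$ into $\St(\K)$. In particular, all its values respect the Boolean connectives. We claim:
\begin{itemize}
\item[$(\dagger)$] If $\Phi(\Gamma_i,y_i)$ converges to some $\Delta\in\St(\K)$, then $\langle\Gamma_i,y_i\rangle$ converges to a point of $P\times\mathcal N$.
\end{itemize}
Indeed, $\Phi(\Gamma,y)$ says that $c$ names a start and that $q_n$ names a point finitely many steps after it. It says that the number of steps is $k$ iff $k=y(n)$. These facts are clear for $\Gamma\in P$ and extend to $\overline P$ by continuity. So the $\Gamma_i$ converge to the restriction of $\Delta$, which lies in $P$. Also, $y_i(n)$ is eventually equal to the distance from $c$ to $q_n$ in a model of $\Delta$. This proves $(\dagger)$.

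It follows that $P=\{\Gamma\in\overline P\mid\Phi(\Gamma,000\dots)\in\St(\K)\}$, so $P$ is coanalytic.

\emph{Step 3: coding trees.} Suppose that $P$ is not Polish, and take a Cantor set $C\subseteq\overline P$ from Hurewicz's theorem. Any two countable dense subsets of the Cantor space are matched by a homeomorphism. We can therefore identify $C$ with $2^\omega$ so that $C\cap P$ consists of the eventually zero sequences.

For a tree $R$ of finite sequences of natural numbers, let $D_R$ be the set of all $\langle x,y\rangle\in C\times\mathcal N$ with this property: whenever a maximal run of zeros in $x$ begins at $i$ and includes $j$, we have $\langle y(i),\dots,y(j)\rangle\in R$. The set $D_R$ is closed and nonempty. Put
$$
T_R=\bigcap\{\Phi(x,y)\mid\langle x,y\rangle\in D_R\}.
$$
By continuity, any dense subset of $D_R$ gives the same intersection. There are countably many pairs in which $x$ is eventually $1$ and $y$ is eventually $0$, and those in $D_R$ are dense in $D_R$. Hence $R\mapsto T_R$ is Borel.

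Suppose that $R$ has an infinite branch $b$. Any initial part of a member of $D_R$ can be continued by $1000\dots$ in the first coordinate, and by $0$ followed by $b$ in the second. So $D_R\cap(P\times\mathcal N)$ is dense in $D_R$. Then $T_R$ is an intersection of states, and $T_R\in\mathrm{Cl}$.

Conversely, suppose that $T_R\in\mathrm{Cl}$. As $\bot\notin T_R$, there is a state $\Delta\supseteq T_R$. If $\phi\in\Delta$, then $\lnot\phi\notin T_R$, so $\phi$ belongs to some member of $\Phi(D_R)$. Thus $\Delta$ lies in the closure of $\Phi(D_R)$. By $(\dagger)$, the closed set $D_R$ contains a pair $\langle x,y\rangle$ with $x$ eventually zero. A tail of $y$ is then an infinite branch of $R$.

So the set of trees with an infinite branch is a Borel preimage of $\mathrm{Cl}$, and is coanalytic. This is impossible, since that set is complete analytic \cite[Section 27]{Kec}.
\end{proof}

\subsection{Portable partitions}

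We will have to copy a predicate from one interval to another, knowing only that the two orders agree on sentences of large quantifier rank. This is not possible for all predicates: an alternating predicate, for instance, detects the parity of a finite order. Here we construct a supply of predicates for which it is possible.

A \emph{segment} is a countable linear order with a least point. A \emph{marked segment} $X$ is a segment $|X|$ together with a unary predicate $Z$. We write $+$ for ordered sum, $X\cdot\omega$ for the sum of $\omega$ copies of $X$, and $\equiv$ for elementary equivalence. The relation $\equiv_r$ is agreement on sentences of quantifier rank at most $r$, and its classes are called \emph{$r$-types}. The following facts about linear orders with finitely many unary predicates are standard consequences of Ehrenfeucht--Fra\"iss\'e games; see \cite{Ros}.
\begin{itemize}
\item[C1] There are finitely many $r$-types, and each is defined by a sentence.
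\item[C2] If $X_i\equiv_r X_i'$ for all $i$, then $\sum_iX_i\equiv_r\sum_iX_i'$. The same holds with distinguished points. In particular, $+$ and $\cdot\,\omega$ induce operations $st$ and $s^\omega$ on $r$-types.
\item[C3] Every $r$-type satisfies $s^{k+1}=s^k$ for all large $k$.
\end{itemize}

\begin{lemma}\label{ramsey}
Let $J$ be a countable flow with no greatest point, let $C\subseteq J$ be cofinal, and let $n_0,n_1,\dots\in\omega$. There is a cofinal sequence $x_0<x_1<\cdots$ in $C$ such that, for each $i$, all intervals $[x_j,x_k)$ with $i\leqslant j<k$ have the same $n_i$-type $e_i$. Moreover, $e_ie_i=e_i$.
\end{lemma}

\begin{proof}
Start with a cofinal subset of $C$ of order type $\omega$. By Ramsey's theorem, choose infinite subsets $C_0\supseteq C_1\supseteq\cdots$ of it, with $C_i$ homogeneous for the $n_i$-types of intervals. Pick increasing $x_i\in C_i$. Splitting $[x_i,x_{i+2})$ at $x_{i+1}$ gives $e_ie_i=e_i$.
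\end{proof}

\begin{lemma}\label{factor}
Let $e$ be an $n$-type of segments with $ee=e$. There is a sentence that holds in a segment iff it is an $\omega$-sum of segments of type $e$.
\end{lemma}

\begin{proof}
The sentence says that there is no greatest point, and that cofinally many $x$ have the following property: $(-\infty,x)$ has type $e$, and $[x,y)$ has type $e$ for cofinally many $y$. It holds in every such sum.

Conversely, suppose it holds. By Ramsey's theorem there is a cofinal sequence $x_0<x_1<\cdots$ of points with this property such that all $[x_i,x_j)$ have the same type $f$. Splitting $(-\infty,x_1)$ at $x_0$ gives $ef=e$. Some $[x_0,x_j)$ has a proper initial part of type $e$, so $f=ev$ for some $v$. Hence $f=eev=ef=e$.
\end{proof}

\begin{definition}
A \emph{partition of length $\gamma$}, where $0<\gamma<\omega^\omega$, is a sum $\sum_{\beta<\gamma}J_\beta$ of segments in which exactly the least points of the $J_\beta$ are marked.

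A class $\mathcal C$ of partitions of one fixed length, closed under isomorphism, is \emph{uniform} if for every $r$ there is a number $n(r)$ with the following property. Whenever $X\in\mathcal C$ and $J$ is a segment with $J\equiv_{n(r)}|X|$, there is $X'\in\mathcal C$ with $|X'|=J$ and $X'\equiv_rX$.

A partition is \emph{portable} if it belongs to a uniform class.\hfill$\square$
\end{definition}

\begin{lemma}[Transfer]\label{transfer}
\leavevmode
\begin{enumerate}
\item[(a)] Every partition of length $1$ is portable.
\item[(b)] If $X$ and $Y$ are portable, so is $X+Y$.
\item[(c)] If $X$ is portable and $|X|+|X|\equiv|X|$, then $X\cdot\omega$ is portable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The partitions of length $1$ form a uniform class, since the marked point is definable.

(b) Take uniform classes containing $X$ and $Y$, and consider all sums of a member of the first and a member of the second. The existence of a splitting into two segments of prescribed $n$-types is expressed by a sentence whose rank is bounded in terms of $n$. By C2, the class of sums is uniform.

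(c) Let $X$ belong to the uniform class $\mathcal C$, with $n(r)$ nondecreasing. Let $\mathcal D$ consist of all sums $X_0+X_1+\cdots$ of members of $\mathcal C$ such that, for every $i$,
\begin{gather}
|X_i|\equiv_{n(i)}|X_{i+1}|\quad\text{and}\quad|X_i|\equiv_{n(i)}|X_i|+|X_i|,\label{orders}\\
X_i\equiv_iX_{i+1}.\label{marks}
\end{gather}
Then $X\cdot\omega\in\mathcal D$. We show that $\mathcal D$ is uniform.

Fix $r$ and a sum $\sum_iX_i$ as above. For $i\geqslant r$ we have $X_i\equiv_rX_r$, and all these $|X_i|$ have the same $n(r)$-type $e$, with $ee=e$. Consider the following property of a segment:
\begin{quote}
it has the form $J_0+\dots+J_r+J'$, where $J_i\equiv_{n(r)}|X_i|$ for $i\leqslant r$, and $J'$ is an $\omega$-sum of segments of type $e$.
\end{quote}
By Lemma \ref{factor} it is expressed by a sentence. For fixed $r$ only finitely many such sentences arise. Let $N$ bound their ranks, and let $J\equiv_N\sum_i|X_i|$. Then $J$ has the stated form.

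Apply Lemma \ref{ramsey} to the least points of the summands of $J'$, with $n_i=n(r+1+i)$. Put $J_{r+1+i}=[x_i,x_{i+1})$, and absorb the part of $J'$ below $x_0$ into $J_r$. Since $ee=e$, we now have $J=\sum_iJ_i$ with $J_i\equiv_{n(r)}|X_i|$ for every $i$. The $J_i$ satisfy (\ref{orders}): for $i\leqslant r$ because the $|X_i|$ do, and for $i>r$ by the choice of the cut points.

For $i\leqslant r$, choose $X_i'\in\mathcal C$ on $J_i$ with $X_i'\equiv_rX_i$. For $i\geqslant r$, use $J_{i+1}\equiv_{n(i)}J_i$ to choose recursively $X'_{i+1}\in\mathcal C$ on $J_{i+1}$ with $X'_{i+1}\equiv_iX'_i$. The $X_i'$ satisfy (\ref{marks}), and $X_i'\equiv_rX_i$ for every $i$. So $\sum_iX_i'$ is a member of $\mathcal D$ on $J$ with the same $r$-type as $\sum_iX_i$.
\end{proof}

\subsection{Minimality theorem}

\begin{lemma}[Reflection]\label{reflection}
Let $H$ be a proper elementary substructure of a countable complete flow $L$. After reversing the order if necessary, there are points $x_0<x_1<\cdots$ with supremum $a\in L$, and segments $E$ and $Y$, such that for $B=[a,\infty)$:
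\begin{enumerate}
\item $[x_i,x_{i+1})\equiv_iE$ for all $i$, and $E+E\equiv E$;
\item $E\cdot\omega+Y\equiv E$;
\item $Y+E\cdot\omega+B\equiv B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x\in L\setminus H$. Suppose that $H\cap(-\infty,x)$ is empty or has a maximum, and that $H\cap(x,\infty)$ is empty or has a minimum. Then $x$ lies in an open interval that misses $H$ and has endpoints in $H\cup\{\pm\infty\}$, contrary to elementarity. By symmetry we may thus assume that $H\cap(-\infty,x)$ is nonempty and has no maximum. Its supremum $a$ is not in $H$.

By Lemma \ref{ramsey}, choose $x_i\in H$ increasing to $a$ so that the intervals $[x_j,x_k)$ of $L$ with $i\leqslant j<k$ have a common $i$-type $e_i$. These types refine one another. By compactness there is a segment $E$ that has $i$-type $e_i$ for every $i$. This gives (1).

Fix $i$. Let $D$ be the set of $b>x_i$ such that $[x_i,b)$ is an $\omega$-sum of segments of type $e_i$ and $[b,\infty)\equiv_iB$. By Lemma \ref{factor}, $D$ is definable from $x_i$, and clearly $a\in D$. If $a$ were the maximum of $D$, it would be definable from $x_i$ and would belong to $H$. So there is $b\in D$ with $b>a$.

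Choose a summand of $[x_i,b)$ whose least point $z$ exceeds $a$, and put $Y_i=[a,z)$. Then
$$
E\cdot\omega+Y_i\equiv_i[x_i,a)+[a,z)=[x_i,z)\equiv_iE
$$
and
$$
B=Y_i+[z,b)+[b,\infty)\equiv_iY_i+E\cdot\omega+B.
$$
By compactness, there is a segment $Y$ such that for each $r$ we have $Y\equiv_rY_i$ for infinitely many $i$. It satisfies (2) and (3).
\end{proof}

Regard $E$ and $Y$ as partitions of length $1$, and define
$$
W_0=E,\qquad W_{k+1}=W_k\cdot\omega+Y+W_k.
$$

\begin{lemma}[Absorption]\label{absorption}
Each $W_k$ is portable and $|W_k|\equiv E$. For each $r$, the $r$-type of $W_k$ is eventually constant, and its final value $w$ satisfies $w^\omega y\,w^\omega=w^\omega$, where $y$ is the $r$-type of the partition $Y$.
\end{lemma}

\begin{proof}
The first statement follows by induction from Lemmas \ref{transfer} and \ref{reflection}.

Let $w_k$ be the $r$-type of $W_k$. By C1 there are $k$ and $m\geqslant k+2$ with $w_k=w_m$. The partition $W_m$ ends with a copy of $W_{k+1}$, which begins with a copy of $W_k$. So $w_k=vw_{k+1}$ and $w_{k+1}=w_ku$ for some $u,v$. Hence $w_k=vw_ku=v^lw_ku^l$ for all $l$. By C3, $w_ku=w_k$, that is, $w_{k+1}=w_k$.

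Each type in the sequence determines the next, so the sequence is constant from $k$ on. Its value satisfies $w=w^\omega yw$. Multiplying on the right by $w^\omega$ gives the stated identity.
\end{proof}

\begin{theorem}[Minimality]\label{minimal}
If $\St(\K)$ is Polish, then no countable member of $\K$ has a proper elementary substructure.
\end{theorem}

\begin{proof}
Suppose that $L\in\K$ is a counterexample. Reversing all flows does not change $\St(\K)$ up to homeomorphism, so we may use the objects of Lemmas \ref{reflection} and \ref{absorption}.

For a set $Z$, let $Z^{(0)}=Z$, and let $Z^{(n+1)}$ be the set of left limits of $Z^{(n)}$. Each $Z^{(n)}$ is first-order definable from $Z$. In a partition, for $n\geqslant1$, it consists of the marks whose indices are nonzero multiples of $\omega^n$. In particular, $W_k$ satisfies $Z^{(n)}\neq\emptyset$ whenever $k\geqslant n$.

\emph{Step 1: a set of states.} For each $i$, let $k(i)$ be the largest $k\leqslant i$ such that $[x_i,x_{i+1})$ carries a partition that is $\equiv_k$-equivalent to $W_k$. The value $k=0$ is always allowed. Fix such a partition $P_i$ for $k=k(i)$. Since $W_k$ is portable and $[x_i,x_{i+1})\equiv_i|W_k|$, we have $k(i)\to\infty$.

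Let $X$ be any portable partition on $B$; one exists by Lemma \ref{transfer}(a). Let $Z_X\subseteq L$ consist of the marks of $X$ and of all the $P_i$. Then:
\begin{enumerate}
\item[(i)] $Z_X$ is well-ordered and $Z_X^{(1)}\subseteq Z_X$;
\item[(ii)] $a$ is the greatest point of $Z_X^{(m)}$ for all sufficiently large $m$.
\end{enumerate}
Property (i) holds because $Z_X$ is the set of least points of the summands in a well-ordered sum. For (ii), note that for each $n$ all but finitely many $P_i$ satisfy $Z^{(n)}\ne\emptyset$. So $a$ belongs to every $Z_X^{(m)}$. If $\omega^m$ exceeds the length of $X$, no point of $Z_X^{(m)}$ lies above $a$.

Let $\Gamma_X$ be the state at $x_0$ of the model on $L$ in which $p_0$ defines $Z_X$ and all other variables are false. Let $Q$ be the set of all $\Gamma_X$. In any model, write $Z$ for the set defined by $p_0$. Let $O_n$ be the open set of those states which say, for some $m>n$, that
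\begin{equation}\label{descent}
Z^{(m)}\text{ has a greatest point, and some point of }Z^{(n)}\text{ lies strictly above it.}
\end{equation}

\emph{Step 2: $O_n\cap Q$ is dense in $Q$.} Fix $X$ and $r$. Take $k>n$ so large that $W_k$ has the final $r$-type $w$ of Lemma \ref{absorption}. The partition $Y+W_k\cdot\omega+X$ is portable and satisfies $Z^{(n+1)}\neq\emptyset$. By Lemma \ref{reflection}(3), its order is elementarily equivalent to $B$. Transferring it at a sufficiently large rank, we obtain a portable partition $X'$ on $B$ that satisfies $Z^{(n+1)}\neq\emptyset$ and
$$
X'\equiv_rY+W_k\cdot\omega+X.
$$
Some point of $Z_{X'}^{(n)}$ then lies above $a$, so $\Gamma_{X'}\in O_n$ by (ii).

Choose $i>0$ so that all $P_j$ with $j\geqslant i$ have $r$-type $w$, and let $s$ be the $r$-type of $X$. The interval $[x_i,\infty)$ has $r$-type $w^\omega s$ when marked by $Z_X$, and $w^\omega yw^\omega s$ when marked by $Z_{X'}$. These are equal by Lemma \ref{absorption}. Below $x_i$ the two markings coincide. Hence
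$$
\langle L,Z_X,x_0\rangle\equiv_r\langle L,Z_{X'},x_0\rangle.
$$
As $r$ was arbitrary, every neighbourhood of $\Gamma_X$ meets $O_n\cap Q$.

\emph{Step 3: passing to the limit.} The closure of $Q$ in $\St(\K)$ is a nonempty Polish space. By the Baire category theorem, it contains a state that belongs to every $O_n$. Take a model of this state on a member of $\K$. By Lemma \ref{express}, property (i) is first-order, so it holds in this model. In particular, all $Z^{(n)}$ are subsets of the well-ordered set $Z$. Repeated use of (\ref{descent}) gives $n_1<n_2<\cdots$ with
$$
\max Z^{(n_1)}>\max Z^{(n_2)}>\cdots,
$$
a contradiction.
\end{proof}

\subsection{Classification theorem}

\begin{theorem}\label{main}
Let $\K$ be a nonempty class of Dedekind complete flows, closed under isomorphism. For the logic of until and since, the following are equivalent:
\begin{enumerate}
\item $\K$ has a strongly complete countable calculus;
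\item $\K$ has a strongly complete analytic calculus;
\item $\K$ is an omitting types class.
\end{enumerate}
When they hold, every member of $\K$ is countable and has no proper elementary substructure.
\end{theorem}

\begin{proof}
Theorem \ref{complete} shows that (3) implies (1), and (1) trivially implies (2). Assume (2). By Theorems \ref{polish} and \ref{minimal}, $\St(\K)$ is Polish and the last statement holds. It remains to prove (3).

For $n\geqslant1$, let $D_n$ be the set of complete first-order types, in the signature $\{<\}$, of $n$-tuples from members of $\K$. Consider the states in which each of $p_1,\dots,p_{n-1}$ holds at exactly one point and all other variables are false everywhere. They form a closed subset of $\St(\K)$. By Kamp's theorem it is homeomorphic to $D_n$, with the present instant as the first coordinate.

So $D_n$ is $G_\delta$ in the Stone space of all complete types of $n$-tuples in linear orders. Its complement is a countable union of closed sets, and each closed set is given by a partial type. Collect these partial types for all $n$. A flow omits all of them iff the type of each of its finite tuples is realized in a member of $\K$. Members of $\K$ have this property, and we prove the converse.

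Let $M=\{m_0,m_1,\dots\}$ be a countable flow with this property, listed with repetitions if it is finite. Fix a complete metric $d$ on $\St(\K)$. We choose indices $i_1<i_2<\cdots$ recursively. Given $i_1,\dots,i_k$, take a tuple $t_0,\dots,t_k$ in a member of $\K$ with the same type as $m_0,\dots,m_k$. Let $\Gamma_k$ be the state at $t_0$ of the model in which $p_{i_j}$ names $t_j$ for $1\leqslant j\leqslant k$, and all other variables are false. This state does not depend on the choice of the tuple.

The states $\Gamma_{k+1}$ and $\Gamma_k$ agree on formulas without $p_{i_{k+1}}$. By taking $i_{k+1}$ large we can therefore ensure that $d(\Gamma_k,\Gamma_{k+1})<2^{-k}$. The limit of the $\Gamma_k$ is the state of a model on some $L\in\K$ at an instant $t$. Send $m_0$ to $t$, and send $m_j$ to the point named by $p_{i_j}$. This is an elementary embedding of $M$ in $L$. By Theorem \ref{minimal} it is onto, so $M\in\K$.

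Finally, an uncountable flow omitting our partial types would have countable elementary substructures $M_0\subsetneq M_1$. Then $M_1\in\K$ by what we have just shown, contrary to Theorem \ref{minimal}.
\end{proof}

\subsection{Single flows and ordinals}

A flow is \emph{atomic} if the complete type of each of its finite tuples is generated by one formula modulo its first-order theory. Elementarily equivalent countable atomic structures are isomorphic \cite[Section 2.3]{CK}. For example, $\mathbb Z$ is atomic, and so is any flow in which every point is definable.

\begin{corollary}\label{single}
A Dedekind complete flow $L$ has a strongly complete countable (equivalently, analytic) calculus iff it is countable and atomic.
\end{corollary}

\begin{proof}
Let $L$ be countable and atomic. Take the partial types $\{\lnot\sigma\}$ for all sentences $\sigma$ true in $L$. For each $n$, take also the set of negations of all formulas that generate complete types of $n$-tuples. A countable flow omits all these iff it is isomorphic to $L$. So Theorem \ref{complete} applies.

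Conversely, suppose that $L$ has such a calculus. By Theorem \ref{main}, $L$ is countable and is, up to isomorphism, the only flow omitting certain partial types $\Sigma_i$. The theory of $L$ is complete and has a model omitting them, so it locally omits them. If $L$ realized a complete type not generated by one formula, that type could be omitted together with all $\Sigma_i$. The resulting flow would not be isomorphic to $L$.
\end{proof}

\begin{corollary}\label{ordinals}
A nonzero ordinal $\alpha$ has a strongly complete countable (equivalently, analytic) calculus iff $\alpha<\omega^\omega\cdot2$.
\end{corollary}

\begin{proof}
We use two classical facts \cite{Ros}. Each ordinal below $\omega^\omega$ is characterized among the ordinals by a sentence. Also, $\omega^\omega\cdot\delta+\gamma\equiv\omega^\omega+\gamma$ whenever $\delta\geqslant1$ and $\gamma<\omega^\omega$.

By the first fact, every point of $\alpha$ below $\omega^\omega$ is definable. If $\alpha=\omega^\omega+\gamma$ with $0<\gamma<\omega^n$, then the point $\omega^\omega$ is definable as the last multiple of $\omega^n$, and each later point is definable from it. So every nonzero $\alpha<\omega^\omega\cdot2$ is countable and atomic.

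By the second fact, any $\alpha\geqslant\omega^\omega\cdot2$ is elementarily equivalent to one of these ordinals without being isomorphic to it. Hence it cannot be countable and atomic.
\end{proof}

\section{Complexity}

The bound ``analytic'' in Theorem \ref{main} cannot be replaced by ``coanalytic''. For any countable flow, the set of all valid rules is coanalytic and is trivially strongly complete. We now show that Theorem \ref{uncountable} is likewise sharp for its two main examples. For $\mathbb R$ this needs an argument, since satisfiability quantifies over arbitrary sets of reals.

\begin{lemma}\label{rational}
A theory $T$ is satisfiable over $\mathbb R$ iff it holds at some instant in a model $\eta$ on $\mathbb Q$ with the following property: for every irrational $x$, the model $\eta$ has an elementary extension to $\mathbb Q\cup\{x\}$.
\end{lemma}

\begin{proof}
Let $T$ hold at $t$ in a model on $\mathbb R$. Take a countable dense elementary submodel containing $t$. After applying an order automorphism of $\mathbb R$, we may assume that its domain is $\mathbb Q$. It suffices to check that each $\mathbb Q\cup\{x\}$ is an elementary submodel too.

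We use the Tarski--Vaught test. Suppose that a formula of rank $r$ with parameters in $\mathbb Q\cup\{x\}$ has a witness $y$ outside that set. Ignore the predicates that do not occur in it. Choose an open interval $I\ni y$ with rational endpoints that contains no parameter. By elementarity there is a rational $y'\in I$ with $\langle I,y\rangle\equiv_r\langle I,y'\rangle$. By C2, $y'$ is also a witness.

Conversely, choose such an extension for each irrational, and combine them into a model on $\mathbb R$. Let $F$ be a finite set of irrationals and let $x\notin F$ be irrational. Given finitely many parameters in $\mathbb Q\cup F$, choose an open interval $I\ni x$ with rational endpoints that avoids them and $F$. The models on $I\cap\mathbb Q$ and on $(I\cap\mathbb Q)\cup\{x\}$ are elementarily equivalent. By C2, the inclusion of $\mathbb Q\cup F$ in $\mathbb Q\cup F\cup\{x\}$ is elementary. So the model on $\mathbb R$ is the union of a directed elementary system, and it is an elementary extension of $\eta$.
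\end{proof}

\begin{theorem}\label{reals}
Over $\mathbb R$, and over the class of all well-ordered flows, the set $\{\langle T,\phi\rangle\mid T\models\phi\}$ is $\boldsymbol\Pi^1_2$-complete.
\end{theorem}

\begin{proof}
By Theorem \ref{uncountable}, it suffices to show that satisfiability of theories is $\boldsymbol\Sigma^1_2$. For well-orders this follows from the L\"owenheim--Skolem theorem: one asks for a countable model whose flow is well-ordered.

For $\mathbb R$ we use Lemma \ref{rational}. By K\"onig's lemma, $\eta$ has an elementary extension to $\mathbb Q\cup\{x\}$ iff, for every $n$, some choice of values of $p_0,\dots,p_n$ at $x$ gives an elementary extension of the reduct to these variables. This is a Borel condition on $\langle\eta,x\rangle$. Satisfiability thus has the form $\exists\eta\,\forall x$ followed by a Borel condition.
\end{proof}

\section{Conclusion}

Over Dedekind complete time, countably many infinitary rules give strong completeness for until and since exactly when the class of flows can be defined by omitting types. Allowing an analytic set of rules adds nothing. In this language the method of \cite{MODP} therefore reaches every $\omega^n$, continues past $\omega^\omega$, and fails at every ordinal from $\omega^\omega\cdot2$ on, as well as over the reals.

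Dedekind completeness cannot be dropped from Corollary \ref{single}. The sum of $\mathbb Q$ copies of $\mathbb Z$ is not atomic. However, by repeated use of compactness, every countable model on a discrete flow without endpoints has an elementary extension with that order type. Its consequence relation is therefore compact, and the finitary valid rules form a strongly complete countable calculus. We have not classified flows with gaps, and our negative results do not cover languages with future connectives only. Both are natural topics for further research.

\end{document}
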